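# Regularized Dynamical Systems with Nonlinear Kernels and Uniformly Monotone Regularizers: Exact Conditions for Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the system $x'=-\beta(t)[B(x)+\varepsilon(t)F(x)]$ in a Hilbert space, where $\varepsilon\to0$ and $\int\beta\varepsilon=\infty$. The pair $(A,B)$ is monotone, the pair $(A,F)$ is uniformly monotone, and the kernel $A$ is Lipschitz and strongly monotone. The operators $B,F$ are continuous and bounded on bounded sets, and $B$ has a zero. Hai and Hai proved strong convergence for linear self-adjoint kernels. We prove it for every kernel that is a gradient, under a condition (V) on the coefficients that is weaker than theirs. Both hypotheses are exact in this class. Every kernel that is not a gradient admits operators for which convergence fails. Whenever (V) fails, convergence fails in $\mathbb R^6$ for some Lipschitz operators and a gradient kernel arbitrarily close to the identity. In this counterexample $(A,F)$ is uniformly monotone. It can be made strongly monotone under further assumptions, for instance if $\beta\equiv1$ and $\varepsilon(t)=O(1/t)$. We also prove a discrete convergence theorem for Lipschitz operators and strongly monotone regularizers.

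**Keywords:** Tikhonov regularization, monotone pairs, strong convergence, horseshoe.

**Mathematics Subject Classification:** 37N40, 47H05, 65K15, 37D05.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and let $B:\mathcal H\to\mathcal H$. We look for a point of $Z(B)=\{x:B(x)=0\}$. Following Pang and Yao [15], we measure monotonicity against a second operator $A:\mathcal H\to\mathcal H$, called the *kernel*.

**Definition 1.1.** Put $[u,v]=\langle B(u)-B(v),A(u)-A(v)\rangle$. The pair $(A,B)$ is

1. *monotone* if $[u,v]\ge0$ for all $u,v$;
2. *$\gamma$-strongly monotone*, where $\gamma>0$, if $[u,v]\ge\gamma\|u-v\|^2$ for all $u,v$;
3. *uniformly monotone* if $\varrho(d):=\inf\{[u,v]:\|u-v\|\ge d\}>0$ for every $d>0$.

We consider the regularized system
$$x'(t)=-\beta(t)[B(x(t))+\varepsilon(t)F(x(t))],\qquad t\ge t_0,\tag{1}$$
with positive coefficients such that
$$\lim_{t\to\infty}\varepsilon(t)=0,\qquad\int_{t_0}^\infty\beta\varepsilon=\infty.\tag{2}$$

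The case $A=F=I$, $\beta\equiv1$ is classical [2, 4, 6]. Cominetti, Peypouquet and Sorin [6] proved strong convergence when $\varepsilon$ has bounded variation, and showed by a planar example that (2) alone is not enough. Boţ and Nguyen [4] also treated the condition $\varepsilon'/\varepsilon\to0$. Hai and Hai [9, Theorem 3.5] allow a bounded, coercive, linear, self-adjoint kernel and Lipschitz operators $B,F$, with $(A,B)$ monotone and $(A,F)$ strongly monotone. They obtain strong convergence if $Z(B)\neq\emptyset$, (2) holds, and
$$\lim_{t\to\infty}\frac{|\varepsilon'(t)|}{\beta(t)\varepsilon(t)}=0\qquad\text{or}\qquad\int_{t_0}^\infty\Big(\beta+\frac1\beta\Big)|\varepsilon'|<\infty.\tag{3}$$

For such a kernel, $B$ is monotone in the inner product $\langle A\cdot,\cdot\rangle$, so the distance between two trajectories decreases. This property is lost for nonlinear kernels. Le, Dao and Théra [11] handle nonlinear kernels by resolvents, which require $A$ to be known, whereas $A$ does not appear in (1). When $A$ is a gradient, (1) is a regularized mirror descent flow [14]. Gao and Pavel [7] proved that such flows with constant regularization converge to a perturbed solution. Versions built on duality maps are studied in [1].

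We determine which kernels and which coefficients are admissible. The substitution $\tau=\int_{t_0}^t\beta$ turns (1) into
$$x'(t)=-B(x(t))-\varepsilon(t)F(x(t)),\qquad t\ge0.\tag{4}$$
In this normalized time, define
$$E(t)=\int_0^t\varepsilon,\qquad T_k=E^{-1}(k),\qquad w(t)=\int_0^t(t-s)e^{s-t}\varepsilon(s)\,ds.$$
Our condition asks that the smoothed coefficient $w$ vary little on intervals where $\varepsilon$ has integral one:
$$V_k:=\int_{T_k}^{T_{k+1}}|w'(t)|\,dt\longrightarrow0\qquad(k\to\infty).\tag{V}$$
It is an analogue of Lorentz's strong regularity of summation methods [13].

Section 2 fixes the standing assumptions, among them that $A$ is Lipschitz and strongly monotone. Section 3 contains the three main results.

- Theorem 3.3 gives strong convergence when $A$ is a gradient, $(A,F)$ is uniformly monotone, $Z(B)\ne\emptyset$ and (V) holds. It contains [9, Theorem 3.5].
- Theorem 3.5 shows that every kernel that is not a gradient admits a counterexample, whatever the coefficients are.
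- Theorem 3.7 shows that all coefficients violating (V) admit a counterexample in $\mathbb R^6$ with a gradient kernel. Its pair $(A,F)$ is uniformly monotone, and strongly monotone under additional assumptions on $\varepsilon$.

The convergence proof combines the Bregman function of mirror descent with the averaging idea of Baillon and Brézis [3]. The main work lies in Theorem 3.7, because a coefficient violating (V) need not have any periodic structure. We build a horseshoe [16] into a convex Hamiltonian and select an orbit that follows the oscillations of $\varepsilon$. The idea of gaining energy by choosing an itinerary in a hyperbolic set is taken from Gelfreich and Turaev [8]; see also [17].

Section 4 treats discrete time, and Section 5 gives examples.

## 2. Preliminaries

### 2.1. Monotone pairs

**Assumption 2.1.** The pair $(A,B)$ is monotone and the pair $(A,F)$ is uniformly monotone. The operators $B,F:\mathcal H\to\mathcal H$ are continuous and bounded on bounded sets.

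**Assumption 2.2.** The kernel $A$ is $L$-Lipschitz, and $\langle A(u)-A(v),u-v\rangle\ge\lambda\|u-v\|^2$ for some $\lambda>0$ and all $u,v$.

Assumption 2.2 is what remains of [9, Assumption 2.2] when linearity and self-adjointness are removed.

We use Browder's theorem [5] in the following form. Let $G:\mathcal H\to\mathcal H$ be continuous and monotone, and let $C$ be closed and convex. Suppose that $\langle G(y),y-y_0\rangle/\|y\|\to\infty$ as $\|y\|\to\infty$ for some $y_0\in C$. Then some $y^*\in C$ satisfies $\langle G(y^*),y-y^*\rangle\ge0$ for all $y\in C$. In particular, $A$ is a bijection with Lipschitz inverse.

**Lemma 2.3.** *Let Assumptions 2.1 and 2.2 hold.*

(i) $A(Z(B))=\{y:\langle B(v),y-A(v)\rangle\le0\ \ \forall v\in\mathcal H\}$.

(ii) *For every $d>0$ there is $\gamma_d>0$ such that*
$$\langle F(u)-F(v),A(u)-A(v)\rangle\ge\gamma_d(\|u-v\|^2-d^2)\qquad\forall u,v.$$

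(iii) *If $Z(B)\ne\emptyset$, exactly one $\phi\in Z(B)$ satisfies*
$$\langle F(\phi),A(z)-A(\phi)\rangle\ge0\qquad\forall z\in Z(B).\tag{5}$$

*Proof.* (i) The inclusion $\subset$ follows from monotonicity. For the converse we use Minty's argument. Let $y=A(z)$ belong to the right-hand side. Taking $v=A^{-1}(y-sB(z))$, dividing by $s$ and letting $s\downarrow0$ gives $\|B(z)\|^2\le0$.

(ii) This is the usual subdivision argument; compare [12]. We may assume $\|u-v\|\ge d$. Split the segment $[A(v),A(u)]$ into
$$n=\lfloor\|A(u)-A(v)\|/(\lambda d)\rfloor\ge\|u-v\|/(2d)$$
equal parts. Consecutive division points have preimages at distance at least $\lambda d/L$. Adding the $n$ inequalities of uniform monotonicity bounds the left-hand side below by $n^2\varrho(\lambda d/L)$.

(iii) The set $A(Z(B))$ is closed and convex by (i). By (ii), Browder's theorem applies to $F\circ A^{-1}$. Adding the inequalities (5) for two solutions gives uniqueness. $\square$

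For a linear self-adjoint kernel, $\phi$ is the limit found in [9].

We call $A$ a *gradient* if $A=\nabla h$ for some $h:\mathcal H\to\mathbb R$. In that case the function $D_v(x)=h(x)-h(v)-\langle A(v),x-v\rangle$ satisfies
$$\nabla D_v(x)=A(x)-A(v),\qquad\tfrac\lambda2\|x-v\|^2\le D_v(x)\le\tfrac L2\|x-v\|^2.\tag{6}$$

### 2.2. The differential equation and its coefficients

**Assumption 2.4.** The function $\beta>0$ is locally integrable, the function $\varepsilon>0$ is continuous, and (2) holds.

A *trajectory* is a locally absolutely continuous function on $[t_0,\infty)$ that satisfies (1) almost everywhere. For Lipschitz $B,F$, exactly one trajectory passes through a given point at a given time. By (2), $\tau=\int_{t_0}^t\beta$ maps $[t_0,\infty)$ onto $[0,\infty)$. Substitution in the integral form of (1) identifies its trajectories with those of (4). We therefore work with (4), and all further conditions on $\varepsilon$ refer to normalized time.

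**Lemma 2.5.** *Let $\varepsilon>0$ be bounded and measurable, with $\varepsilon\to0$ and $\int_0^\infty\varepsilon=\infty$.*

(i) *We have $w,w'\to0$. If $f\in C^1$ has a Lipschitz derivative, then almost everywhere*
$$\varepsilon f'=(wf+w'f')'-w'\,(f-2f'+f'').\tag{7}$$

(ii) *If the total variation of $\varepsilon$ on $[T_k,T_{k+1}]$ tends to zero, then* (V) *holds. In particular, each condition in* (3) *implies* (V).

*Proof.* Put $\omega(t)=te^{-t}$. Then $w=\omega*\varepsilon$, $w'=\omega'*\varepsilon$ and $w+2w'+w''=\varepsilon$. This gives (i).

For $t\in[T_k,T_{k+1}]$, integration by parts yields
$$w'(t)=\int_0^{T_k}\omega'(t-s)\varepsilon(s)\,ds+\omega(t-T_k)\varepsilon(T_k)+\int_{T_k}^t\omega(t-s)\,d\varepsilon(s).$$
Since $\int_0^\infty\omega=1$, it follows that
$$V_k\le\int_0^{T_k}\varepsilon(s)\Big(\int_{T_k-s}^\infty|\omega'|\Big)ds+\varepsilon(T_k)+\operatorname{Var}(\varepsilon;[T_k,T_{k+1}]).$$
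The first two terms tend to zero. Total variation is unchanged by the substitution, and $\beta\varepsilon$ has integral one on the interval corresponding to $[T_k,T_{k+1}]$. Hence either condition in (3) makes the last term tend to zero. $\square$

## 3. Regularized dynamical systems in continuous time

We begin with two lemmas that also serve in discrete time.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $A$ be a gradient. Let $x:[0,\infty)\to\mathcal H$ be bounded and locally absolutely continuous, with $x'(t)+B(x(t))\to0$ as $t\to\infty$ outside a null set. Then $Z(B)\ne\emptyset$, and the function*
$$f(t)=-\langle F(\phi),A(x(t))-A(\phi)\rangle\tag{8}$$
*has the following property:*
$$\text{for every }\eta>0\text{ there is }T>0\text{ such that }\ \frac1T\int_t^{t+T}f\le\eta\ \text{ for all }t\ge T.\tag{9}$$

*Proof.* Take any $t_n\ge n$, and let $\bar y$ be a weak cluster point of the bounded sequence $\frac1n\int_{t_n}^{t_n+n}A(x(t))\,dt$. For every $v$,
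$$\langle B(v),A(x)-A(v)\rangle\le\langle B(x),A(x)-A(v)\rangle=-\frac d{dt}D_v(x)+o(1).$$
Averaging gives $\langle B(v),\bar y-A(v)\rangle\le0$. Thus $\bar y\in A(Z(B))$ by Lemma 2.3(i).

If (9) failed for some $\eta$, we could choose the $t_n$ so that $-\langle F(\phi),\bar y-A(\phi)\rangle\ge\eta$. This contradicts (5). $\square$

**Lemma 3.2.** *Let $\varepsilon$ be as in Lemma 2.5 and satisfy* (V). *Let $f$ be a bounded Lipschitz function satisfying* (9), *and let $D\ge0$ be locally absolutely continuous. Suppose that for every $d>0$ there is $c>0$ such that*
$$D'\le\varepsilon\,[f-c(D-d)]\quad\text{for almost all large }t.$$
*Then $D(t)\to0$.*

*Proof.* Fix $d$ and $c$, take $T$ from (9) with $\eta=cd$, and put
$$R(t)=\frac1T\int_t^{t+T}(t+T-s)f(s)\,ds.$$
Then $R'=-f+\frac1T\int_t^{t+T}f$. Hence $R,R',R''$ are bounded, and $f+R'\le cd$ for large $t$.

Let $U=D+wR+w'R'$, so that $U-D\to0$. By (7), for almost all large $t$,
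$$U'=D'+\varepsilon R'+w'(R-2R'+R'')\le-c\varepsilon(U-3d)+C|w'|.$$
For large $k$ and $t\in[T_k,T_{k+1}]$ this gives
$$U(t)-3d\le e^{-c(E(t)-k)}\,(U(T_k)-3d)+CV_k.$$
Taking $t=T_{k+1}$ and using (V), we get $\limsup U(T_k)\le3d$. The same inequality then gives $\limsup D(t)\le3d$. Since $d$ is arbitrary, $D\to0$. $\square$

### 3.1. Strong convergence

**Theorem 3.3.** *Let Assumptions 2.1, 2.2 and 2.4 hold. Suppose that $A$ is a gradient and that* (V) *holds. For every trajectory $x$ of* (1), *the following are equivalent:*

(i) $Z(B)\ne\emptyset$;

(ii) *$x$ is bounded;*

(iii) *$x(t)$ converges strongly as $t\to\infty$.*

*When they hold, the limit is the point $\phi$ of* (5).

*Proof.* Clearly (iii) implies (ii). If $x$ is bounded, then $x'+B(x)=-\varepsilon F(x)\to0$, and Lemma 3.1 gives (i).

Assume (i), put $D=D_\phi(x)$, and define $f$ by (8). Monotonicity of $(A,B)$ and Lemma 2.3(ii) give, for every $d>0$,
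$$D'\le\varepsilon\big[f-\gamma_d(\|x-\phi\|^2-d^2)\big]\le\varepsilon\Big[f-\frac{2\gamma_d}L\Big(D-\frac{Ld^2}2\Big)\Big].\tag{10}$$
Since $|f|\le C\sqrt D$, we have $D'\le0$ whenever $D$ is large. Thus $x$ is bounded, and so is $x'$. Consequently $f$ is bounded and Lipschitz. It satisfies (9) by Lemma 3.1. Lemma 3.2 yields $D\to0$, and (6) yields $x(t)\to\phi$. $\square$

**Remark 3.4.** By Lemma 2.5(ii), Theorem 3.3 contains [9, Theorem 3.5]. The implication (ii)$\Rightarrow$(i) did not use (V). Hence the conditions on the derivatives of the coefficients in [9, Theorem 3.7] can be dropped.

### 3.2. Necessity of a gradient kernel

**Theorem 3.5.** *Let $A$ satisfy Assumption 2.2 and suppose that it is not a gradient. Then there are a Lipschitz operator $B$, with $(A,B)$ monotone, and a point $z\in Z(B)$ with the following property. For $F(x)=x-z$ and any coefficients satisfying Assumption 2.4, some trajectory of* (1) *does not converge, even weakly, to a zero of $B$.*

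Here $(A,F)$ is $\lambda$-strongly monotone.

*Proof.* Suppose that the circulation of $A$ vanished around every triangle with a vertex at $0$. Then $h(x)=\int_0^1\langle A(sx),x\rangle\,ds$ would satisfy $h(x+v)-h(x)=\int_0^1\langle A(x+sv),v\rangle\,ds$, and $A$ would equal $\nabla h$.

Hence there is a two-dimensional subspace $X$, with orthogonal projection $P_X$, on which the field $a=P_XA|_X$ has nonzero circulation around some triangle. By Rademacher's theorem and Green's formula for Lipschitz fields, $a$ has a nonsymmetric derivative $S$ at some $z\in X$.

Since $\langle Sv,v\rangle\ge\lambda\|v\|^2$, we have $\det S>0$. Since $S$ is not symmetric, one of the two quarter-turns $J$ of $X$ satisfies $\operatorname{tr}(JS)>0$. Both eigenvalues of $JS$ then have positive real part. So there is a symmetric positive definite $K$ with $KJS+(JS)^*K=I$.

Put $B(x)=-JP_X(A(x)-A(z))$. The pair $(A,B)$ is monotone because $J$ is skew. Moreover $Z(B)\cap X=\{z\}$, because $a$ is injective.

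A trajectory starting in $X\setminus\{z\}$ stays there, by uniqueness. The difference $v=x-z$ satisfies $v'=JSv+o(\|v\|)-\varepsilon v$. Therefore
$$\frac d{dt}\langle Kv,v\rangle=\|v\|^2+o(\|v\|^2)-2\varepsilon\langle Kv,v\rangle>0$$
for large $t$ and small $v\neq0$. Thus $v$ cannot tend to zero. Weak and strong convergence coincide in $X$, and the claim follows. $\square$

### 3.3. A system that follows a prescribed signal

In this subsection and the next, $|\cdot|$ is the Euclidean norm and $\mathbb C$ is identified with $\mathbb R^2$. We write $x=(\xi,q,p)\in\mathbb C^2\times\mathbb R^2=\mathbb R^6$, and subscripts $\xi,q,p$ denote components. Fix a smooth nondecreasing function $\vartheta$ with $\vartheta=0$ on $[0,1]$ and $\vartheta=1$ on $[2,\infty)$.

The next proposition produces a solution on which one component of $\nabla h$ follows a given signal during a given set of times. Away from these times, $\xi$ decouples from $(q,p)$.

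**Proposition 3.6.** *Let $\eta,\delta\in(0,\frac1{10}]$. Let $f\in C^1[0,\infty)$ satisfy $|f|,|f'|\le1$, with $f'$ being $4$-Lipschitz. Then there exist*

- *constants $\mu,\nu,C_1>0$ and an invertible monotone linear map $M$ of $\mathbb R^6$;*
- *positively $2$-homogeneous $C^1$ functions $h(x)$ and $h_0(\xi)$, smooth for $\xi\ne0$, such that $\nabla h-I$ and $\nabla h_0-I$ are $\delta$-Lipschitz,*

*with the following property.*

*Let $s_0\ge0$ and $\mathcal T\subset[s_0+30,\infty)$. Let $P(t,x)$ and $D_xP(t,x)$ be continuous for $t\ge s_0$, $\xi\ne0$, with $|P|\le\nu|x|$ and $\|D_xP\|\le\nu$. Then the equation*
$$x'=-M\nabla h(x)+P(t,x)\tag{11}$$
*has a solution on $[s_0,\infty)$, with $\xi\ne0$ and $1\le|x(s_0)|\le2$, for which the quantities*
$$y=\nabla h(x),\quad a=\sqrt{2h(x)},\quad a_0=\sqrt{2h_0(\xi)},\quad z(t)=C_1\int_{s_0}^te^{(s-t)/4}|P(s,x(s))|\,ds$$
*satisfy:*

(i) *$|a-a_0|\le z$ and $\langle My,y\rangle\le z^2$ for all $t\ge s_0$;*

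(ii) *$|y_p-\mu af'(t)|\le\eta\mu a+z$ for $t\in\mathcal T$;*

(iii) *$y_\xi=\nabla h_0(\xi)$ and $a_0a_0'=\langle y_\xi,P_\xi\rangle$ whenever $\operatorname{dist}(t,\mathcal T)\ge30$.*

*Proof.* We first fix a small $\sigma\in(0,\frac1{10})$, depending only on $\eta$. We then choose a large integer $N$, a small $\mu$ and a small $\nu$, in this order. The constants in $O(\cdot)$ do not depend on $N,\mu,\nu$. Those in $O_N(\cdot)$ may depend on $N$.

**Step 1: patterns and a horseshoe.** Fix once and for all $\chi\in C_c^\infty(0,4\pi)$ with $\sum_{n\in\mathbb Z}\chi(\theta-2\pi n)=1$. By the Arzelà–Ascoli theorem and mollification, there are $\psi_1,\dots,\psi_{j^*}\in C_c^\infty(0,4\pi)$ such that each function $\chi(\cdot)f(t+\cdot)$, $t\ge0$, is within $\sigma$ of one of them in the $C^1$ norm. Put $\psi_0=0$.

Choose distinct $c_0,\dots,c_{j^*}\in[-\frac12,\frac12]$. Choose $\Lambda\ge4$ so large that the rectangles
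$$R_j=\{\zeta=\zeta_1+i\zeta_2:\ |\zeta_1-c_j|\le2/\Lambda,\ |\zeta_2|\le1\}$$
are disjoint. Consider the successive maps
$$\zeta\mapsto(\Lambda\zeta_1,\zeta_2/\Lambda),\qquad\zeta\mapsto(\zeta_1,\zeta_2+g_1(\zeta_1)),\qquad\zeta\mapsto(\zeta_1-g_2(\zeta_2),\zeta_2).$$
Here $g_1,g_2$ are smooth, $g_1=c_j$ near $[\Lambda c_j-2,\Lambda c_j+2]$, and $g_2=\Lambda c_j$ near $[c_j-1/\Lambda,c_j+1/\Lambda]$. These are the time-one maps of $\zeta'=i\nabla H$ for $H=-\zeta_1\zeta_2\log\Lambda$, $H=\int_0^{\zeta_1}g_1$ and $H=\int_0^{\zeta_2}g_2$.

Multiply these Hamiltonians by smooth nonnegative functions of $\theta$ with integral one and successive disjoint supports in $(0,2\pi)$. Add the products, cut off outside a large disc, and extend periodically. We obtain a smooth function $H(\theta,\zeta)$, $2\pi$-periodic in $\theta$ and compactly supported in $\zeta$. Let $\Phi_{s,\theta}$ be its flow from time $\theta$ to time $s$. Then
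$$\Phi_{2\pi,0}(\zeta)=\big(\Lambda(\zeta_1-c_j),\ c_j+\zeta_2/\Lambda\big)\qquad\text{near }R_j.\tag{12}$$

Take smooth functions $\chi_j$ with disjoint compact supports and $\chi_j=1$ near $R_j$. Put
$$\Psi(\theta,\zeta)=\sum_{n\in\mathbb Z}\sum_j\psi_j(\theta-2\pi n)\,\chi_j\big(\Phi_{2\pi n,\theta}(\zeta)\big).$$
This function is also smooth, $2\pi$-periodic in $\theta$ and compactly supported in $\zeta$. Fix $R$ so that the disc $|\zeta|\le R-1$ contains $[-1,1]^2$ and the $\zeta$-supports of $H$ and $\Psi$.

**Step 2: the functions $h_0,h$ and the map $M$.** For $\xi_1\ne0$ write
$$\xi_1=re^{i\theta},\qquad\xi_2=N^{-1}re^{iN\theta}\zeta.$$
Let $J\xi=(i\xi_1,iN\xi_2)$, which is skew, and define
$$h_0=\tfrac12|\xi|^2+N^{-3}r^2H(\theta,\zeta),\qquad m=\mu r\Psi(\theta,\zeta),\qquad\ell=\langle\nabla m,J\nabla h_0\rangle.$$
The terms containing $H$ or $\Psi$ vanish for $N|\xi_2|\ge R|\xi_1|$ and are extended by zero to $\xi_1=0$. Thus $h_0,m,\ell$ are smooth for $\xi\ne0$, and $m,\ell$ are $1$-homogeneous.

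At $r=1$, each differentiation of $r^2H(\theta,\zeta)$ with respect to $\xi$ costs at most a factor $O(N)$. By homogeneity, the Hessian of $h_0-\frac12|\xi|^2$ is $O(1/N)$. Set
$$h=h_0+\tfrac12(q^2+p^2)+\Big(1-\vartheta\Big(\frac{q^2+p^2}{|\xi|^2}\Big)\Big)\big(\tfrac12m^2-qm+p\ell\big).$$
The last term, extended by zero to $\xi=0$, is $2$-homogeneous and smooth on $\mathbb R^6\setminus\{0\}$. Its Hessian is $O_N(\mu)$. Hence $\nabla h_0-I$ and $\nabla h-I$ are $\delta$-Lipschitz for large $N$ and small $\mu$.

Finally, let $My=(-Jy_\xi,\ y_q-y_p,\ y_q)$. This map is invertible, and $\langle My,y\rangle=y_q^2$.

**Step 3: scaled coordinates.** Put $Q=q-m(\xi)$. Where $q^2+p^2<|\xi|^2$, we have
$$h=h_0+\tfrac12(Q^2+p^2)+p\ell,\qquad y=(\nabla h_0-Q\nabla m+p\nabla\ell,\ Q,\ p+\ell).\tag{13}$$
There (11) becomes
$$\begin{aligned}\xi'&=J(\nabla h_0-Q\nabla m+p\nabla\ell)+P_\xi,\\ Q'&=-Q+\big(1-\langle\nabla m,J\nabla\ell\rangle\big)p+P_q-\langle\nabla m,P_\xi\rangle,\\ p'&=-Q+P_p.\end{aligned}\tag{14}$$
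Write $Y=(Q,p)$, $\mathcal LY=(p-Q,-Q)$ and $|Y|_*^2=Q^2-Qp+p^2$. Differentiation shows that $|e^{t\mathcal L}Y|_*=e^{-t/2}|Y|_*$.

Put $\rho=\log r$. For the equation $\xi'=J\nabla h_0$, direct computation gives
$$\begin{aligned}\theta'&=1+N^{-3}\big(2H-\langle\nabla_\zeta H,\zeta\rangle\big),\\ \rho'&=N^{-2}\langle\nabla_\zeta H,i\zeta\rangle-N^{-3}\partial_\theta H,\\ \zeta'&=i\nabla_\zeta H+\big(iN(1-\theta')-\rho'\big)\zeta.\end{aligned}\tag{15}$$

We use the coordinates $(\theta,\rho,\zeta,W)$, where $W=Y/r$ and $\theta\in\mathbb R$, on the region $|\zeta|\le R$, $|W|_*\le\frac14$. For small $\mu$ this region lies in $\{q^2+p^2<|\xi|^2\}$. We compare (11) with the model system
$$\theta'=1,\qquad\rho'=0,\qquad\zeta'=i\nabla_\zeta H(\theta,\zeta),\qquad W'=\mathcal LW.\tag{16}$$
By (14) and (15), the two vector fields and their first derivatives in the state variables differ by $O(N^{-2})+O_N(\mu+\nu)$. This bound is uniform in $t,\theta,\rho$, by periodicity, homogeneity and the scale-invariant bounds on $P$.

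**Step 4: choice of the solution.** Start at time $t$ from a point with $\theta\in2\pi\mathbb Z$, $\zeta\in R_j$ and $|W|_*\le\frac18$. Let $\Pi(t,\rho,\zeta,W)$ consist of the time and the coordinates $\rho,\zeta,W$ at which $\theta$ has increased by $2\pi$. By (12), the corresponding map for (16) is
$$\Pi_0(t,\rho,\zeta,W)=\big(t+2\pi,\ \rho,\ \Lambda(\zeta_1-c_j),\ c_j+\zeta_2/\Lambda,\ e^{2\pi\mathcal L}W\big).$$

Recall the following fact [10, Chapter V, Theorem 3.1]. If a field $\mathcal V(t,X)$ and $D_X\mathcal V$ are continuous, then the solution $X(s;t,X_0)$ is $C^1$. The derivative $D_{X_0}X$ solves the variational equation, and $\partial_tX=-D_{X_0}X\,\mathcal V(t,X_0)$. No time derivative of $\mathcal V$ is involved.

By Step 3 and Gronwall's inequality, on time intervals of length $14$ the solutions in question and their first derivatives are therefore uniformly close to those of (16). In particular, they stay in the region of Step 3. By the implicit function theorem, our choice of $N,\mu,\nu$ can ensure
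$$|\theta'-1|\le\sigma/20,\qquad\|\Pi-\Pi_0\|\le\sigma,\qquad\|D\Pi-D\Pi_0\|\le\sigma,\tag{17}$$
in the norm $\max(|t|,|\rho|,|\zeta_1|,|\zeta_2|,|W|_*)$.

Call a curve *admissible* if it is a $C^1$ graph $\zeta_1\mapsto(t,\rho,\zeta_2,W)$ over $[-1,1]$ with slope at most $\sigma$, and $t\ge s_0$, $|\zeta_2|\le1$, $|W|_*\le\frac18$. For every $j$, the image under $\Pi$ of the part of an admissible curve with $\zeta\in R_j$ contains an admissible curve. Indeed, (17) gives the following three facts.

- A tangent vector with $\zeta_1$-component $1$ is sent to one whose $\zeta_1$-component is at least $\Lambda-\sigma\ge2$, and whose other components have norm at most $2\sigma$.
- The two endpoints are sent to $\zeta_1<-1$ and $\zeta_1>1$.
- On the image, $|\zeta_2|\le\frac12+\frac1\Lambda+\sigma<1$ and $|W|_*\le\frac18e^{-\pi}+\sigma<\frac18$.

Let $\Gamma_0$ be the curve $t=s_0$, $\rho=0$, $\zeta_2=c_0$, $W=0$. Given $\Gamma_n$, let $t_n^\circ$ be its time coordinate at $\zeta_1=0$. If $\operatorname{dist}(t_n^\circ,\mathcal T)\le14$, choose $j_n$ so that
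$$\|\psi_{j_n}-\chi(\cdot)f(t_n^\circ+\cdot)\|_{C^1}\le\sigma.\tag{18}$$
Otherwise put $j_n=0$. Let $\Gamma_{n+1}$ be the admissible curve obtained from $\Gamma_n$ with $j=j_n$.

The successive preimages of the $\Gamma_n$ in $\Gamma_0$ are nested nonempty compact arcs. A common point gives a solution on $[s_0,\infty)$ with $1\le|x(s_0)|\le2$ and $\theta(s_0)=0$. At the time $t_n$ when $\theta=2\pi n$, it satisfies $\zeta(t_n)\in R_{j_n}$ and $|t_n-t_n^\circ|\le\sigma$. By (12), $\Phi_{-2\pi,0}(\zeta(s_0))\in R_0$, so we also put $j_{-1}=0$.

**Step 5: verification.** For small $\mu$, (14) gives $\frac d{dt}|Y|_*\le-\frac14|Y|_*+C|P|$ almost everywhere, and $Y(s_0)=0$. Since $|Y|,|\ell|\le r\le2a_0$, (13) gives $|a-a_0|\le C|Y|$. Also $\langle My,y\rangle=Q^2$. This proves (i) for large $C_1$.

Fix $t$ and put $\theta_n=\theta(t)-2\pi n$. Near $(\theta(t),\zeta(t))$, only the indices $n$ with $\theta_n\in(0,4\pi)$ contribute to $\Psi$, and there are at most two of them. For such an index, closeness to (16) places $\Phi_{2\pi n,\theta(t)}(\zeta(t))$ in the neighbourhood of $R_{j_n}$ on which $\chi_{j_n}=1$. Thus, near this point,
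$$\Psi(\theta,\zeta)=\Psi_0(\theta):=\sum_{n\ge-1}\psi_{j_n}(\theta-2\pi n).$$
By (17), the contributing indices $n\ge0$ satisfy $|t_n^\circ+\theta_n-t|\le2\sigma$. In particular $|t_n^\circ-t|<14$.

If $\operatorname{dist}(t,\mathcal T)\ge30$, all contributing $j_n$ are zero. Then $m$ and $\ell$ vanish near $\xi(t)$, and (iii) follows from (13) and (14).

If $t\in\mathcal T$, the contributing indices are nonnegative and satisfy (18). Hence
$$\Psi_0'(\theta(t))=\sum_n\big[\chi'(\theta_n)f(t)+\chi(\theta_n)f'(t)\big]+O(\sigma)=f'(t)+O(\sigma),$$
with a constant depending only on $\chi$. Now $\ell$ is the derivative of $m$ along the flow (15), and $r=a_0(1+O(N^{-2}))$. Therefore
$$\ell=\mu a_0\big(f'(t)+O(\sigma)+O(N^{-2})\big).$$
For small $\sigma$ and large $N$ we get $|\ell-\mu a_0f'(t)|\le\eta\mu a_0$. Since $y_p=p+\ell$ and $|p|+|a-a_0|\le C|Y|$, (ii) follows after enlarging $C_1$. $\square$

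### 3.4. Necessity of condition (V)

**Theorem 3.7.** *Let Assumption 2.4 hold, suppose that* (V) *fails, and let $0<\delta\le\frac1{10}$. Then there are a gradient $A$ on $\mathbb R^6$, with $A-I$ being $\delta$-Lipschitz, and Lipschitz operators $B,F$ satisfying Assumption 2.1, such that $Z(B)=\{0\}$ and some trajectory of* (1) *does not converge.*

*The pair $(A,F)$ can be taken strongly monotone in each of the following cases:*

(a) *$\varepsilon(t)e^{\kappa E(t)}$ is bounded for some $\kappa>0$, as happens when $\varepsilon(t)=O(1/t)$;*

(b) $\liminf_{k\to\infty}V_k>0$.

*Proof.* **Step 1: the signal.** Put
$$f(t)=-\int_t^\infty(s-t)e^{t-s}\operatorname{sgn}w'(s)\,ds.$$
Then $|f|,|f'|\le1$ and $f-2f'+f''=-\operatorname{sgn}w'$, so $|f''|\le4$. By (7),
$$\varepsilon f'=v'+|w'|,\qquad\text{where }v=wf+w'f'.\tag{19}$$

Choose $c\in(0,1)$ and an infinite set $\mathcal K$ of integers, no two consecutive, such that $V_k\ge2c$ for $k\in\mathcal K$. In case (b), let $\mathcal K$ consist of all large even integers. For $k\in\mathcal K$, let $\alpha_k$ minimize $t\mapsto\int_{T_k}^t(|w'|-c\varepsilon)$ on $[T_k,T_{k+1}]$. With $I_k=[\alpha_k,T_{k+1}]$ we have
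$$\int_{\alpha_k}^t(|w'|-c\varepsilon)\ge0\quad(t\in I_k),\qquad\int_{I_k}(|w'|-c\varepsilon)\ge c.\tag{20}$$
Apply Proposition 3.6 to $f$, with $\eta=c/20$.

**Step 2: the operators.** Define
$$\bar\varepsilon(t)=\sup_{s\ge t}\Big(\varepsilon(s)+\int_0^se^{(\tau-s)/4}\varepsilon(\tau)\,d\tau\Big),\qquad b=\bar\varepsilon^{1/2}.$$
These functions are positive, continuous and nonincreasing, and they tend to zero. Moreover $|v|\le C\bar\varepsilon$.

We choose a nondecreasing $C^1$ function $g:[0,\infty)\to[0,1]$ that is positive on $(0,\infty)$ and constant on $[1,\infty)$. In case (a), take $g\equiv\min(1,\kappa/8)$. In case (b), take $g\equiv1$. In the general case, take
$$g(s)=\sum_{n\ge1}4^{-n}e^{-\tau_n}\vartheta(2^ns),$$
where $\tau_n\ge0$ is an upper bound for $\{t:4b(t)\ge2^{-n}\}$. This last choice ensures
$$g(4b(t))\le e^{-t}.\tag{21}$$

With $u=(0,0,1)\in\mathbb C^2\times\mathbb R^2$, set
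$$A=\nabla h,\qquad B=MA,\qquad F(x)=g(|A(x)|)A(x)-u.$$
These operators are Lipschitz, $(A,B)$ is monotone, and $Z(B)=\{0\}$. For $y,\tilde y\in\mathbb R^6$,
$$\langle g(|y|)y-g(|\tilde y|)\tilde y,\ y-\tilde y\rangle=\frac{g(|y|)+g(|\tilde y|)}2|y-\tilde y|^2+\frac{g(|y|)-g(|\tilde y|)}2\big(|y|^2-|\tilde y|^2\big).$$
The right-hand side is at least $\frac12g(|y-\tilde y|/2)|y-\tilde y|^2$. So $(A,F)$ is uniformly monotone, and it is strongly monotone when $g$ is constant.

**Step 3: a solution of a truncated equation.** Put
$$P(t,x)=\varepsilon(t)\Big[\vartheta\big(|x|/\bar\varepsilon(t)^{2/3}\big)\,u-g(|A(x)|)A(x)\Big].$$
Wherever the cutoff $\vartheta$ equals one, (11) coincides with (4). Both $|P|/|x|$ and $\|D_xP\|$ are $O(\bar\varepsilon^{1/3})$.

Take a large $k_0\in\mathcal K$ and discard the smaller elements of $\mathcal K$. Let $x$ be the solution given by Proposition 3.6 for $s_0=\alpha_{k_0}-30$ and $\mathcal T=\bigcup_{k\in\mathcal K}I_k$. The constants $C$ below do not depend on $k_0$, which we take as large as needed.

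Since $\delta\le\frac1{10}$, any two of $|x|,|y|,a$ have ratio at most $\sqrt2$. Likewise $|\nabla h_0(\xi)|\le\sqrt2a_0$. We have
$$aa'=-\langle My,y\rangle+\varepsilon\big(\vartheta\,y_p-g(|y|)|y|^2\big).\tag{22}$$
Thus $a'\le0$ when $|y|\ge1/g(1)$. It follows that $|x|\le C$ and $|P|\le C\varepsilon$. Using $z'=-z/4+C_1|P|$, we obtain
$$z\le C\bar\varepsilon,\qquad\int_\alpha^tz\le C\bar\varepsilon(\alpha)+C\int_\alpha^t\varepsilon\qquad(s_0\le\alpha\le t).\tag{23}$$

Let $[s_0,t^*)$ be the maximal interval on which $a>b/20$. On this interval the cutoff equals one, and (22) gives $|a'|\le C\bar\varepsilon$. In particular $a\ge b/2$ up to time $\alpha_{k_0}$. The next two steps propagate this bound by induction over $k\in\mathcal K$. All estimates in them are made for $t<t^*$.

**Step 4: growth on $I_k$.** Assume $a(\alpha_k)\ge b(\alpha_k)/2$. By (22), Proposition 3.6(i)–(ii) and (19), on $I_k$ we have
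$$\begin{aligned}a'&\ge\mu\varepsilon f'-\eta\mu\varepsilon-2\varepsilon a-\frac{z^2+\varepsilon z}a\\&\ge\mu v'+\mu|w'|-\eta\mu\varepsilon-2\varepsilon a-Cb(\alpha_k)z.\end{aligned}$$
We integrate this linear inequality for $a-\mu v$. The weights $e^{-2(E(t)-E(s))}$ lie in $[e^{-2},1]$. Using (23) and $|v|\le C\bar\varepsilon$, we get, for large $k_0$,
$$a(t)\ge e^{-2}\Big(a(\alpha_k)+\mu\int_{\alpha_k}^t|w'|\Big)-2\eta\mu\int_{\alpha_k}^t\varepsilon-Cb(\alpha_k)^2.$$
Since $2\eta\le e^{-2}c$ and $e^{-2}/2>1/16$, (20) yields
$$a\ge b/16\ \text{ on }I_k,\qquad a(T_{k+1})\ge e^{-2}\mu c=:2a_*.\tag{24}$$

**Step 5: the gap after $I_k$.** Let $k'$ be the next element of $\mathcal K$. Then $\alpha_{k'}-T_{k+1}\ge T_{k+2}-T_{k+1}>60$. Since $|a'|$ and $|a-a_0|$ are at most $C\bar\varepsilon$, both $a$ and $a_0$ are at least $a_*>2b$ on $[T_{k+1},T_{k+1}+30]$.

On $[T_{k+1}+30,\alpha_{k'}-30]$, Proposition 3.6(iii) gives
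$$a_0'\ge-2\varepsilon\,g(|y|)\,a_0.$$
We claim that $a_0\ge b$ on this interval.

*Case (a).* Since $\varepsilon\to0$, we have $\kappa(E(s)-E(\tau))\le C+(s-\tau)/8$ for $\tau\le s$. Hence $\bar\varepsilon\le Ce^{-\kappa E}$ and $b\le Ce^{-\kappa E/2}$. On the other hand, $a_0\ge a_*e^{-\kappa E/4}$.

*Case (b).* The integral of $\varepsilon$ over the gap is at most $2$, so $a_0\ge a_*e^{-4}$.

*General case.* Where $a_0\le2b$, we have $|y|\le\sqrt2(2b+z)\le4b$. There (21) gives $(\log a_0)'\ge-2\varepsilon e^{-t}$. Let $t_1\le t$ be the last time at which $a_0\ge2b$. Then
$$a_0(t)\ge2b(t_1)\exp\Big(-2\int_{s_0}^\infty\varepsilon(s)e^{-s}\,ds\Big)\ge b(t).$$

The claim follows in all cases for large $k_0$. Since $|a-a_0|$ and $|a'|$ are at most $Cb^2$ and $b$ is nonincreasing, we get $a\ge b/2$ on all of $[T_{k+1},\alpha_{k'}]$. This completes the induction.

We have shown that $a\ge b/16$ on $[s_0,t^*)$, so $t^*=\infty$. Hence $x$ solves (4) on $[s_0,\infty)$. It extends backwards to a trajectory, because $B$ and $F$ are Lipschitz. By (24), it does not tend to $0$. Any limit $x_\infty$ would satisfy $x'\to-B(x_\infty)$ and hence $B(x_\infty)=0$. So $x$ has no limit. $\square$

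**Remark 3.8.** If vanishing errors are allowed, (V) is also exact for strongly monotone regularizers, without (a) or (b). Replace $F(x)$ in (4) by $F(x)+\Delta(t)$, where $\Delta$ is bounded and measurable and $\Delta(t)\to0$.

Theorem 3.3 remains true. The extra term in (10) is at most $\varepsilon L\|\Delta\|\|x-\phi\|$. It does not affect boundedness, and it is then $o(\varepsilon)$, which Lemma 3.2 absorbs.

Conversely, suppose that (V) fails, and replace $g(s)$ in Steps 3–5 by $\vartheta(s/(4b(t)))$. This function satisfies (21) and equals one for $s\ge1$ and large $t$. The bounds on $P$ and $D_xP$ are unchanged, so the argument for the general case applies. The divergent solution corresponds to the strongly monotone choice $F=A-u$, with $|\Delta|\le8b$.

## 4. Regularized dynamical systems in discrete time

For positive sequences $s_n,\epsilon_n$, consider
$$x_{n+1}=x_n-s_n[B(x_n)+\epsilon_nF(x_n)].\tag{25}$$
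Put $\tau_n=\sum_{j<n}s_j$ and $\varepsilon=\epsilon_n$ on $[\tau_n,\tau_{n+1})$.

**Theorem 4.1.** *Let $A$ be a gradient satisfying Assumption 2.2. Let $(A,B)$ be monotone and $(A,F)$ be $\gamma$-strongly monotone, where $B,F$ are Lipschitz with constants $L_b,L_f>0$. Suppose that $Z(B)\ne\emptyset$, that*
$$\epsilon_n\to0,\qquad\sum_ns_n\epsilon_n=\infty,\qquad\limsup_{n\to\infty}\frac{s_n}{\epsilon_n}<\frac{2\gamma}{LL_b^2},$$
*and that the step function $\varepsilon$ satisfies* (V). *Then $x_n\to\phi$ strongly.*

*Proof.* Put $D_n=D_\phi(x_n)$, $d_n=\|x_n-\phi\|$ and $f_n=-\langle F(\phi),A(x_n)-A(\phi)\rangle$. Since $\nabla D_\phi$ is $L$-Lipschitz, there are $c,C>0$ such that, for large $n$,
$$\begin{aligned}D_{n+1}-D_n&\le s_n\epsilon_n(f_n-\gamma d_n^2)+\tfrac L2s_n^2\big((L_b+\epsilon_nL_f)d_n+\epsilon_n\|F(\phi)\|\big)^2\\&\le s_n\epsilon_n\,(f_n-cD_n+C\epsilon_n^2).\end{aligned}$$
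We have $f_n\le\frac c2D_n+C'$ for some $C'$, and $s_n\epsilon_n\to0$. Hence $(D_n)$ is bounded.

Interpolate $x_n$ and $D_n$ linearly between the times $\tau_n$. The resulting curve $x$ is bounded and Lipschitz. Since $s_n\to0$, we have $x'+B(x)\to0$ and $D'\le\varepsilon[f-cD+o(1)]$, with $f$ as in (8). Lemmas 3.1 and 3.2 give $D\to0$. $\square$

**Remark 4.2.** This contains [9, Theorem 4.4]. The hypotheses there give $s_n/\epsilon_n\le\gamma/(2LL_b^2)$ and $|\epsilon_{n+1}-\epsilon_n|=o(s_n\epsilon_n)$. The latter implies (V) by Lemma 2.5(ii).

The constant $2$ cannot be increased. On $\mathbb C$, take $A=I$, $B(x)=iL_bx$, $F=\gamma I$ and $s_n=2\gamma\epsilon_n/L_b^2$. Then $|x_{n+1}|\ge|x_n|$ for all $n$.

## 5. Examples

**Example 5.1** (A nonconvex zero set). On $\mathbb R^2$, let $h(x)=|x|^2+\sin x_1\sin x_2$. Then $A=\nabla h=(A_1,A_2)$ satisfies Assumption 2.2 with $\lambda=1$ and $L=3$. Put
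$$B(x)=(A_1(x),0)=(2x_1+\cos x_1\sin x_2,\ 0).$$
The pair $(A,B)$ is monotone, so Theorem 3.3 applies with $F=I$. The set $Z(B)$ contains $(0,0)$ and $(0,\pi)$ but not $(0,\pi/2)$. By Lemma 2.3(i), no kernel allowed in [9] forms a monotone pair with $B$.

**Example 5.2** (Condition (V) without (3)). Let $\beta\equiv1$ and $\varepsilon(t)=(2+\sin t^2)/(1+t)$. Both conditions in (3) fail. Write $\varepsilon=\varepsilon_0+v'$, where $\varepsilon_0=2/(1+t)$ and
$$v(t)=-\int_t^\infty\frac{\sin s^2}{1+s}\,ds=O(t^{-2}).$$
With $\omega(t)=te^{-t}$, we have $w'=2\omega+\omega*\varepsilon_0'+v-v(0)\omega'+\omega''*v$. This function is integrable, so (V) holds.

**Example 5.3** (Arbitrary signs). Let $\beta\equiv1$, choose any signs $\sigma_n=\pm1$, and put
$$\varepsilon(t)=\frac{2+\sigma_{\lfloor t\rfloor}\sin2\pi t}{1+t},\qquad f(t)=\sigma_{\lfloor t\rfloor}\frac{1-\cos2\pi t}{2\pi}.$$
Since $f$ is bounded, $\int_0^\infty f'(t)(1+t)^{-1}dt$ converges. Hence $\int_{T_k}^{T_{k+1}}(1+t)^{-1}dt\to\frac12$ and $\int_{T_k}^{T_{k+1}}\varepsilon f'\to\frac14$. By (7), $\liminf V_k>0$. Thus, for every choice of signs, Theorem 3.7 gives a divergent trajectory in $\mathbb R^6$ with Lipschitz operators and a strongly monotone pair $(A,F)$.

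## 6. Conclusion

Among Lipschitz strongly monotone kernels, the convergence theorem of Hai and Hai holds exactly for gradients. For gradient kernels and uniformly monotone regularizers, and for coefficients satisfying Assumption 2.4, strong convergence holds for all problems with a zero exactly when (V) holds. This necessity concerns the whole class of kernels and is not claimed for each fixed kernel.

For strongly monotone regularizers, we proved that (V) is necessary in cases (a) and (b) of Theorem 3.7, and in general when vanishing errors are allowed. We have not settled the remaining case without errors.
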